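# Settling time of enclosing control in large swarms: a sharp criterion and an exact limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Zhang's finite-time enclosing controller, each follower corrects its orbital speed by a fractional power of its relative spacing error. We ask how long the spacing takes to settle in a large swarm, once the followers have reached the desired radius in cyclic order. For each exponent in $(0,1)$, the worst-case time is bounded independently of the number of followers and of the spacing pattern. We compute its limit as the largest desired gap tends to zero. For the cube root, with radius $\rho_d$ and gain $k_\delta$, the limit is $4\pi\rho_d/((3-\ln 4)k_\delta)$. For any continuous, odd, nondecreasing law that vanishes only at zero, we bound the worst-case time by an explicit integral. This bound is sharp up to a universal factor for balanced patterns and for patterns with gaps of at most $1.5^\circ$. It yields a necessary and sufficient condition for such a law to settle in a time independent of the swarm.

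## I. Introduction

Enclosing control places a group of followers on a circle around one or more targets, with prescribed angles between neighbors. Cyclic pursuit [2] is an economical way to do this, since each follower watches only its successor. Enclosing laws for a single moving target were developed in [3], [4]. For multiple moving targets, Zhang [1] combines an estimator of their center with fractional-power laws for the radius and the spacing.

The radial settling time in [1] is explicit. The spacing is treated by homogeneity [5], which shows that a settling time exists but gives no value for it. Lyapunov estimates for finite-time consensus, such as [6], give upper bounds with graph-dependent constants. For the discontinuous signum law, the consensus time on a cycle is computed in [7], but that law brings back the chattering that [1] sets out to remove.

Large pursuit systems are also known to approximate scalar conservation laws [8]. Periodic solutions of such laws decay when the flux is not affine near their mean [9]. For smooth fluxes, Marconi [10] bounds the lifetime of an oscillation using the distance of the flux from affine functions. This is the closest antecedent of our upper bound. The contact discontinuities used in Section V are classical for fluxes with one inflection point [11], [12]. These works do not give the settling time of a finite ring.

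This paper determines how that time depends on the law, the pattern and the number of followers. There are three contributions.

1. The worst-case time is at most a constant times $\int_0^1 dr/(N(r)+\sigma f(r))$. Here $f$ is the law, $N(r)$ is its distance from linear functions on $[-r,r]$, and $\sigma$ is the sum of the squared desired gaps, measured in turns. For balanced or sufficiently fine patterns there is a matching lower bound (Theorems 2 and 3).
2. A law settles in bounded time over all swarms exactly when $\int_0^1 dr/N(r)<\infty$ (Corollary 1). Settling in finite time for every swarm does not suffice.
3. For the law of [1], the worst-case time has a closed-form limit as the largest desired gap tends to zero. We also identify a start that attains the limit (Theorem 4).

## II. Preliminaries

Fix $n\ge2$ and an $n$-periodic sequence $b_i>0$ whose sum over a period is $1$. Put
$$x_0=0,\qquad x_{i+1}=x_i+b_i,\qquad \nabla y_i=\frac{y_{i+1}-y_i}{b_i},\qquad \sigma=\sum_{i=1}^n b_i^2 .$$
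*Site* $i$ lies at $x_i$, and *cell* $i$ is $[x_i,x_{i+1}]$. An *arc* is a run of sites $i,\dots,j$ with $j\le i+n$, and its length is $x_j-x_i$. Since $\sum b_i(b_i-\sigma)=0$, there is a periodic sequence $\chi$ with
$$\nabla\chi_i=b_i-\sigma,\qquad 0\le\chi_i\le\sigma. \tag{1}$$

**Definition 1.** A *spacing law* is a continuous, odd, nondecreasing function $f$ that vanishes only at $0$. For $r>0$, set
$$N(r)=\min_{c\in\mathbb R}\max_{|p|\le r}|f(p)-cp|,\qquad \Psi(r)=N(r)+\sigma f(r).$$

Both functions are nondecreasing, and
$$|f(p)-pf(r)/r|\le 2N(r)\qquad(|p|\le r). \tag{2}$$
We study $n$-periodic solutions of
$$\dot h_i=f(\nabla h_i). \tag{3}$$
If $h$ is a solution, so is $-h$.

**Lemma 1.** *If $h$ solves (3) and $\psi$ is periodic and $C^1$ with $|f(\nabla\psi_i)-\dot\psi_i|\le\eta$, then $\|h-\psi\|_\infty-\eta t$ is nonincreasing. In particular, solutions are global and unique forward in time.*

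*Proof.* At a maximizer of $h-\psi$ we have $\nabla h_i\le\nabla\psi_i$, so $\dot h_i-\dot\psi_i\le\eta$. Minimizers are treated in the same way. ∎

**Definition 2.** A periodic $C^1$ family $y_i(t)$ is a *pursuit* if $\dot y_i>0$ implies $y_{i+1}>y_i$, and $\dot y_i<0$ implies $y_{i+1}<y_i$. A function on the ring or the circle is *unimodal* if no four points in cyclic order have values with $\min(y_1,y_3)>\max(y_2,y_4)$.

If $h$ and $g$ solve (3), then $h$, $\nabla h$ and $h-g$ are pursuits. A function is unimodal exactly when it is monotone on two arcs that cover the ring. Its sublevel and superlevel sets are then arcs. The next lemma is a form of the sign-change principle for cyclic systems [13] that needs no Lipschitz condition.

**Lemma 2.** *Let $y$ be a pursuit on $[t_0,t_1]$.*

1. *$\max y$ is nonincreasing and $\min y$ is nondecreasing.*
2. *If $\min y(t_1)<z<y_i(t_1)$, there is a path from $(i,t_1)$ back to time $t_0$ with finitely many jumps $j\to j+1$. Along it, and at both ends of every jump, $y>z$. The same holds for $-y$.*
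3. *Let $z'\le z$. If $y(t_1)$ is alternately above $z$ and below $z'$ at $2k$ sites in cyclic order, then $y(t_0)$ has such sites too. In particular, unimodality is preserved forward in time.*

*Proof.* Part 1 holds because $\dot y_i\le0$ at a maximizer and $\dot y_i\ge0$ at a minimizer.

For part 2, suppose the path has reached $(j,t)$. If $y_j>z$ on $[t_0,t]$, stay at $j$. Otherwise let $t'<t$ be the last time with $y_j=z$, and choose $t''\in(t',t)$ with $\dot y_j(t'')>0$. Then $y_{j+1}(t'')>y_j(t'')>z$, and the path jumps at $t''$. If the jump times accumulated at $t^*$, periodicity would give $\min y(t^*)\ge z$, contrary to part 1.

For part 3, trace the $2k$ sites and their translates backward. Neighboring paths lie in disjoint sets and make unit jumps, so they keep their order. ∎

The continuum version of (3) is $h_t=f(h_x)$. A *viscosity subsolution* satisfies $\phi_t\le f(\phi_x)$ wherever a $C^1$ function $\phi$ touches it from above. Supersolutions are defined symmetrically, and a solution is both. We use the standard comparison theorem.

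**Theorem 1** (see [14]). *Let $f$ be continuous. Let $u$ be a subsolution and $v$ a supersolution on $\mathbb R\times[0,T]$, both Lipschitz and $1$-periodic in $x$. If $u\le v$ at $t=0$, then $u\le v$ throughout.*

**Lemma 3.** *Consider solutions of (3) along a sequence of patterns with $\max b_i\to0$. Suppose their initial slopes are uniformly bounded and their initial piecewise linear interpolants converge uniformly. Then the interpolants converge locally uniformly to the viscosity solution with the limiting datum.*

*Proof.* We follow [15]. By Lemma 2 the slopes stay bounded, and hence so do the time derivatives. Let $h$ be a subsequential limit, and let $h-\phi$ have a strict local maximum at a positive time. The discrete differences have nearby local maxima, where $\phi_t=f(\nabla h_i)\le f(\nabla\phi_i)$. Thus $h$ is a subsolution, and likewise a supersolution. Theorem 1 makes the limit unique. ∎

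## III. Problem formulation

Follower $i$ has position $\mathbf p_i$ and an estimate $\mathbf r_i$ of the targets' center. Let $(\rho_i,\theta_i)$ be the polar coordinates of $\mathbf p_i-\mathbf r_i$, with unit vectors $\mathbf e_i,\mathbf e_i^\perp$ and $\rho_i(0)>0$. The desired gaps $a_i>0$ sum to $2\pi$, and the pattern is *balanced* if they are equal. The spacing errors are $\delta_i=(\theta_{i+1}-\theta_i)/a_i-1$.

Write $\operatorname{sig}^\mu(p)=\operatorname{sgn}(p)|p|^\mu$. The controller of [1] is
$$\dot{\mathbf p}_i=\dot{\mathbf r}_i-k_z\operatorname{sig}^{1/\alpha_2}(\rho_i-\rho_d)\,\mathbf e_i+\big(k_\delta f(\delta_i)+w_d\big)\mathbf e_i^\perp ,$$
with $f=\operatorname{sig}^{1/\alpha_3}$ and $\alpha_2,\alpha_3>1$. We allow any spacing law $f$. All radii equal $\rho_d$ from the time
$$T_2=\max_i\frac{|\rho_i(0)-\rho_d|^{1-1/\alpha_2}}{k_z(1-1/\alpha_2)}.$$

**Assumption 1.** At time $T_2$ the followers are in cyclic order. That is, the gaps $\theta_{i+1}-\theta_i$ are nonnegative and $\theta_{i+n}=\theta_i+2\pi$.

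The analysis in [1] uses the same ordering. Put $b_i=a_i/2\pi$ and $h_i=(\theta_i-w_dt/\rho_d)/2\pi-x_i$. Measure time from $T_2$ in units of $2\pi\rho_d/k_\delta$. Then $\delta_i=\nabla h_i$, and $h$ solves (3) whatever the targets do. Assumption 1 reads $\delta_i\ge-1$, and it persists by Lemma 2.

The *spread* $S(t)=\max h-\min h$ is the largest error in the angle between two followers, measured in turns. It is nonincreasing, and $S<1$ under Assumption 1.

***Problem 1.*** For $0\le\varepsilon<s\le1$, let $T(s,\varepsilon)$ be the supremum, over ordered starts with $S(0)\le s$, of the time needed to reach $S\le\varepsilon$. Determine $T(s,\varepsilon)$, and in particular the worst-case settling time $T_{\max}=T(1,0)$.

## IV. Settling time of a general law

### A. Upper bound

Because each error is divided by its desired gap, the functions $px_i+tf(p)$ satisfy the equation in (3) for every pattern. They are not periodic, so we compare with them on a moving window.

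**Lemma 4.** *Let $h$ solve (3) on $[t_0,t_1]$, let $d>0$, and let $\min h(t_1)<z<\max h(t_1)-d$. There are arcs $J(t)$ of length $1$, piecewise constant in $t$ and with $h<z$ at both ends, that have the following property. Suppose $\psi$ is $C^1$, not necessarily periodic, and*
$$|\nabla\psi_i|\le d,\qquad f(\nabla\psi_i)-\dot\psi_i\le\eta\qquad\text{whenever } i,i+1\in J(t).$$
*Then $\max_{J(t)}(h-\psi)-\eta t$ is nonincreasing, and every maximizer has $h_i\ge\max h-d$.*

*Proof.* Take a backward path $\gamma$ in $\{h<z\}$, and set $J=\{\gamma,\dots,\gamma+n\}$. On $J$ the function $\psi$ varies by at most $d$. Hence a maximizer of $h-\psi$ has $h_i\ge\max h-d>z$ and is not an end of $J$. There $\nabla h_i\le\nabla\psi_i$, so $\dot h_i-\dot\psi_i\le\eta$. At a jump of $\gamma$, the two windows differ only in sites with $h<z$, so the maximum is continuous. ∎

**Theorem 2.** *For every spacing law and every pattern, a spread of at most $2d$ falls to $d$ within time*
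$$\min\{3d/(2N(d)),\ 21d/\Psi(d)\}.$$
*Consequently,*
$$T(s,\varepsilon)\le42\int_{\varepsilon/4}^{s}\frac{dr}{\Psi(r)}.$$

*Proof.* Suppose $S(0)\le2d$ and $S(t_1)>d$. After replacing $h$ by $-h$ if necessary, $M=\max h$ drops by at most $d/2$ on $[0,t_1]$. Take the windows of Lemma 4, and let $X(t)$ be the midpoint of $J(t)$.

First use $\psi_i=px_i+tf(p)$ with $|p|\le d$. The quantity $\max_J(h_i-px_i)$ is within $d/2$ of $M-pX$. Lemma 4 therefore gives $p(X(t)-X(0))+tf(p)\ge-3d/2$. Applying this to $-p$ as well, we obtain
$$|p(X(t)-X(0))+tf(p)|\le 3d/2\qquad(|p|\le d,\ 0\le t\le t_1). \tag{4}$$
In particular, $t_1N(d)\le3d/2$.

Next put $\xi_i=x_i-X(0)+tf(d)/d$. By (4), $|\xi_i|\le2$ on $J(t)$. Use $\psi_i=\frac d5(\chi_i-\xi_i^2)$. By (1) and (2),
$$\nabla\psi_i=-\tfrac d5(2\xi_i+\sigma)\in[-d,d],\qquad f(\nabla\psi_i)-\dot\psi_i\le2N(d)-\tfrac15\sigma f(d).$$
The maximum of $h-\psi$ on the window is at most $M(0)+d/20$ initially, and at least $M(t_1)-d/5$ at $t_1$. Hence
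$$t_1\big(\tfrac15\sigma f(d)-2N(d)\big)\le 3d/4 .$$
Together with $t_1N(d)\le 3d/2$, this gives $t_1\Psi(d)\le21d$.

Finally, sum over $d=s/2,s/4,\dots$, stopping at the first $d\le\varepsilon$ if there is one, and use $d/\Psi(d)\le2\int_{d/2}^d dr/\Psi$. ∎

### B. Lower bound

A lower bound needs one solution that is slow at every scale. We obtain it by tracking the two extremes $M^\pm=\max(\pm h)$ separately. The following lemma shows that a flat stretch of $h$ cannot appear suddenly.

**Lemma 5.** *Assume $\max b_i\le1/240$. Let $h$ solve (3) with $\delta(t_0)=\nabla h(t_0)$ unimodal. Let $k\in\{3,60\}$ and $p>0$. Suppose $|h(t_1)|\le p$ on an arc of length at least $3/k$, where*
$$0\le t_1-t_0\le10^{-7}p/\Psi(10^4p).$$
*Then at time $t_0$:*

1. *$|h|\le5p$ on an arc of length at least $1/(2\pi k)$;*
2. *$\min_i|\delta_i|\le10^4p$ and $\min(M^+,M^-)\le10^4p$.*

*Proof.* Put $\omega=2\pi k<377$, $\phi(x)=10p\sin\omega x$ and $r=20\omega p$. Let $g$ solve (3) with $g_i(t_0)=\phi(x_i)$. We first show that, for some $c$,
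$$|g_i(t_1)-\phi(x_i+c)|\le p\quad\text{for all } i. \tag{5}$$

If $\sigma\omega^2>1/20$, then $|\dot g_i|\le f(r)\le20\omega^2\Psi(r)$, and $c=0$ works. Otherwise put
$$\lambda=f(r)/r,\qquad \xi_i=x_i+\lambda(t-t_0),\qquad \psi_i=\phi(\xi_i)-\tfrac12\chi_i\phi''(\xi_i).$$
In the Taylor expansion of $\nabla\psi_i$, the terms $\frac12b_i\phi''$ cancel by (1). Using $b_i^2\le\sigma$, we get
$$|\psi_i-\phi(\xi_i)|\le\tfrac p4,\qquad|\nabla\psi_i-\phi'(\xi_i)|\le10p\sigma\omega^3,\qquad|\dot\psi_i-\lambda\phi'(\xi_i)|\le5p\lambda\sigma\omega^3 .$$
Thus $|\nabla\psi_i|\le r$, and (2) gives $|f(\nabla\psi_i)-\dot\psi_i|\le\omega^2\Psi(r)$. Lemma 1 now yields (5).

The given arc spans six consecutive extrema of $\phi(\cdot+c)$. At the sites nearest to them, $|\phi(x_i+c)|\ge10p\cos(\pi/4)>7p$. So $h-g$ is alternately above $5p$ and below $-5p$ at six sites at time $t_1$. By Lemma 2 the same is true at time $t_0$.

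Since $\delta(t_0)$ is unimodal, so is $h(t_0)$. Three consecutive sites among the six therefore lie on one monotone arc of $h$. Two neighbors among these three, say $i$ and $j$, satisfy
$$h_i-g_i>5p,\qquad h_j-g_j<-5p,\qquad h_i\le h_j .$$
As $|g|\le10p$, it follows that $-5p<h_i\le h_j<5p$ and $g_j-g_i>10p$. The monotone arc between $i$ and $j$ thus has length greater than $1/\omega$. This proves part 1.

Some cell $l$ of this arc has $|\delta_l|\le q:=10\omega p$. By symmetry suppose $\delta_l\ge0$. We may also suppose that $h$ is not constant. The cells with $\delta\ge0$ form one run from a minimum of $h$ to a maximum. Those with $\delta>q$ are consecutive, so they all lie on one side of $l$. On the other side, $h$ changes by at most $q$ before it reaches an extreme value. Hence $\min(M^+,M^-)\le5p+q$, which proves part 2. ∎

**Theorem 3.** *There is a universal constant $C$ with the following property. Suppose $\max b_i\le1/240$ or $\min b_i\ge1/240$, as holds for every balanced pattern. Then, for every spacing law and $C\varepsilon<s$,*
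$$T(s,\varepsilon)\ge\frac1C\int_{C\varepsilon}^s\frac{dr}{\Psi(r)}.$$

*Proof.* If $\min b_i\ge1/240$, any start of spread $s/240$ is ordered. Also $\sigma\ge1/240$, so almost everywhere
$$-\dot S\le2f(240S)\le480\,\Psi(240S).$$
Integration gives the result.

Now let $\max b_i\le1/240$. Choose a site $x_m\in[\frac12,\frac12+\frac1{240}]$. Start with slope $s/2$ on $[0,x_m]$ and a constant negative slope on $[x_m,1]$. Then $s/2\le|\delta_i(0)|\le s$ and $s/4\le S(0)\le s$. The start is ordered, and $\delta$ stays unimodal. By Theorem 2, $h$ tends to a constant, which we take to be $0$. Then $M^\pm$ are nonincreasing and tend to $0$.

Let $K=10^{12}$, $0<p\le s/(10K)$ and $\tau=10^{-7}p/\Psi(Kp)$.

*Claim: one of $M^+$ and $M^-$ spends time at least $\tau$ in $(p,Kp]$.*

Let $t_2<t_1$ be the first times at which $\max(M^+,M^-)$ equals $Kp$ and $p$, respectively. If $t_1-t_2\ge\tau$, the claim holds. Otherwise assume by symmetry that $M^-(t_2)=Kp$. Lemma 5 with $k=3$ shows that $M^+(t_2)\le10^4p$. It also gives an arc $I$ of length at least $1/(6\pi)$ on which $|h(t_2)|\le5p$.

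Let $t_3\le t_2$ be the first time with $M^+\le10^4p$. Apply Lemma 4 on $[t_3,t_2]$ with $d=10^7p$, $z=-2d$ and $\psi_i=\pm(dx_i+tf(d))$. Adding the two conclusions shows that
$$\Sigma(t)=\max_{J(t)}(h_i-dx_i)+\max_{J(t)}(h_i+dx_i)$$
is nonincreasing. A translate of $I$ lies in $J(t_2)$, because $h<z$ at the ends of the window. Hence $\Sigma(t_3)\ge\Sigma(t_2)\ge d/(6\pi)-10p$.

Let $i$ and $j$ be the respective maximizers at $t_3$. Then
$$x_j-x_i\ge\frac1{6\pi}-\frac{(2\cdot10^4+10)p}{d}>\frac1{20},\qquad h_i,h_j\ge-d .$$
By unimodality, $|h(t_3)|\le d$ on the arc from $i$ to $j$.

Apply Lemma 5 with $k=60$ and with $d$ in place of $p$. At every $t\ge0$ in $[t_3-\tau,t_3]$ it gives
$$\min_i|\delta_i|\le10^{11}p<s/2,\qquad\min(M^+,M^-)\le10^{11}p .$$
The first inequality excludes $t=0$, so $t_3>\tau$. Since $M^-\ge Kp$ at these times, the second gives $10^4p<M^+\le10^{11}p$ on $[t_3-\tau,t_3)$. This proves the claim.

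Use the claim for each $p_j=s/(10K^j)\ge\varepsilon$ with $j\ge1$. On the resulting time intervals $S>\varepsilon$, and intervals belonging to the same sign are disjoint. Therefore
$$2T(s,\varepsilon)\ge\sum_{p_j\ge\varepsilon}\frac{10^{-7}p_j}{\Psi(Kp_j)}\ge\frac{10^{-7}}{K^2}\int_{K^2\varepsilon}^s\frac{dr}{\Psi(r)}.\qquad∎$$

The proof gives $C=10^{32}$, which we have not tried to reduce.

**Corollary 1.** *For a spacing law $f$, the time $T_{\max}$ is bounded over all $n$ and all patterns if and only if*
$$\int_0^1\frac{dr}{N(r)}<\infty .$$
*For $f=\operatorname{sig}^\mu$ with $0<\mu<1$, every pattern satisfies*
$$T(s,0)\le\frac{9s^{1-\mu}}{(1-\mu)^2}. \tag{6}$$
*For this law and balanced patterns, $T_{\max}$ is within universal factors of $1/\big((1-\mu)(1-\mu+1/n)\big)$.*

*Proof.* Sufficiency follows from Theorem 2. For necessity, apply Theorem 3 to balanced patterns, where $\sigma=1/n$, and use monotone convergence.

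For the power law, $N(r)=\nu r^\mu$ with $\nu=N(1)$. Since $0\le p^\mu-p\le1-\mu$ on $[0,1]$, we have $\nu\le1-\mu$. Testing at $p=1/4$ and $p=1$ gives $\nu\ge(4^{1-\mu}-1)/5\ge(1-\mu)/4$. Summing the first halving bound of Theorem 2 gives
$$T(s,0)\le\frac{3s^{1-\mu}}{2\nu(2^{1-\mu}-1)}, \tag{7}$$
which implies (6). The last statement follows from $\Psi(r)=(\nu+1/n)r^\mu$. ∎

## V. Exact limit for the fractional-power law

In this section $f=\operatorname{sig}^\mu$ with $0<\mu<1$. Let $\kappa\in(0,1)$ be the root of
$$1+\kappa^\mu=\mu\kappa^{\mu-1}(1+\kappa). \tag{8}$$
It exists and is unique because (8) is equivalent to $1+(1-\mu)\kappa^\mu=\mu\kappa^{\mu-1}$. Set
$$Q=\kappa^{\mu-1},\qquad T^*=\frac{Q}{2(Q-1-\ln Q)} .$$
For every $P>0$, equation (8) says that the chord of $f$ from $-P$ to $\kappa P$ is tangent at $\kappa P$. This chord lies above the graph, since $f$ is convex on the negative axis and concave on the positive axis.

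### A. A slowest start

The reflection $H(y,t)=-h(-y,t)$ preserves slopes and turns the continuum equation into
$$H_t+f(H_y)=0. \tag{9}$$
Let $H^R$ be the viscosity solution of (9) with datum $\max_{k\in\mathbb Z}\min\{R(y-k),\,k-y\}$. Over one period, this datum has a block of slope $R$ and a block of slope $-1$.

**Lemma 6.** *For every $R\ge1/\kappa$, the solution $H^R$ first becomes constant at time $T^*$.*

*Proof.* Steps 1 and 2 treat $R=1/\kappa$. The two blocks then have slopes $\pm A_\pm$ and lengths $\ell_\pm$, where
$$A_+=1/\kappa,\qquad A_-=1,\qquad\ell_+=\frac{\kappa}{1+\kappa},\qquad\ell_-=\frac1{1+\kappa}.$$
Put
$$\Lambda=\ln\frac1\kappa,\qquad \beta=\frac{1-\mu}{Q-1},\qquad c_\pm=\frac{\ell_\pm}{(Q-1)f'(A_\pm)}.$$
From (8),
$$\beta(1+\kappa^\mu)=\mu,\qquad c_+=\kappa^\mu c_-,\qquad c_++c_-=\frac Q{Q-1},\qquad\beta\Lambda=\frac{\ln Q}{Q-1}<1 .$$

*Step 1: the times at which slopes disappear.* Let $\zeta_\pm=-\ln A_\pm$. Define $t_\pm(\zeta)=0$ for $\zeta<\zeta_\pm$ and $t_\pm(\zeta_\pm)=c_\pm$. Extend these functions continuously to $\zeta>\zeta_\pm$ by the linear delay system
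$$t_\pm'(\zeta)=\beta\,[\,t_\pm(\zeta)-t_\mp(\zeta-\Lambda)\,], \tag{10}$$
where primes denote right derivatives. Equation (10) also holds trivially for $\zeta<\zeta_\pm$.

Write $E=t_++t_-$ and $D=t_+-t_-$. By (10), the expressions
$$E(\zeta)-\beta\int_{\zeta-\Lambda}^\zeta E(w)\,dw,\qquad e^{-\mu\zeta}D(\zeta)+\beta\kappa^\mu\int_{\zeta-\Lambda}^\zeta e^{-\mu w}D(w)\,dw$$
change only at the two jumps. For $\zeta\ge0$ they equal $c_++c_-$ and $\kappa^{-\mu}c_+-c_-=0$, respectively. Hence, for $\zeta\ge0$,
$$2t_\pm(\zeta)=\frac Q{Q-1}+\beta\int_0^\Lambda\Big[(1-\kappa^\mu e^{\mu w})\,t_\pm(\zeta-w)+(1+\kappa^\mu e^{\mu w})\,t_\mp(\zeta-w)\Big]dw. \tag{11}$$

Both kernels are positive for $0\le w<\Lambda$. Differentiating (11) expresses $t_\pm'(\zeta)$ through integrals of these kernels against the measures $dt_+$ and $dt_-$ on $(\zeta-\Lambda,\zeta]$. The jumps are positive, and $t_+'>0$ on $[-\Lambda,0)$. So there is no first point $\zeta\ge0$ at which either derivative is nonpositive. By right continuity, $t_\pm'>0$ on $[\zeta_\pm,\infty)$.

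Since $E$ is nondecreasing, the first conserved expression gives $(1-\beta\Lambda)E\le Q/(Q-1)$. Thus $t_+$ and $t_-$ have finite limits. Passing to the limit in (11) shows that both limits equal
$$\frac{Q}{2(Q-1)(1-\beta\Lambda)}=T^* .$$

*Step 2: the solution.* Define $P_\pm=A_\pm$ on $[0,c_\pm]$, and $P_\pm(t_\pm(\zeta))=e^{-\zeta}$ for $\zeta\ge\zeta_\pm$. These functions are continuous and nonincreasing, and they tend to $0$ as $t\uparrow T^*$. We have $P_\pm\ge\kappa P_\mp$. The inequality is strict for $t\ge c_\pm$, because $t_\pm(\zeta)>t_\mp(\zeta-\Lambda)$.

Let the left end of block $\pm$ move with speed $f'(\kappa P_\pm(t))$. For $\kappa P_\mp(t)\le p\le P_\pm(t)$, assign the value $v=\pm p$ to the point whose distance from that end is
$$d_\pm(p,t)=\ell_\pm+\int_0^t\big[f'(\max\{p,\kappa P_\mp(t')\})-f'(\kappa P_\pm(t'))\big]\,dt' .$$
For $t>0$ this distance is strictly decreasing in $p$. At $p=\kappa P_\mp(t)$ it equals the length of the block.

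For $t\le c_\pm$ we have $d_\pm(A_\pm,t)=\ell_\pm(1-t/c_\pm)$, and we put $v=\pm A_\pm$ on the remaining part of the block. For $t\ge c_\pm$ nothing remains. Indeed, with $p=e^{-\zeta}$, equation (10) gives, except at isolated points,
$$\frac{d}{d\zeta}\,d_\pm(e^{-\zeta},t_\pm(\zeta))=f'(p)\Big[(1-\mu)\big(t_\pm(\zeta)-t_\mp(\zeta-\Lambda)\big)-(Q-1)t_\pm'(\zeta)\Big]=0 .$$
So both blocks keep positive length, and $v$ is defined on the whole circle for $t<T^*$.

Inside a block, $v$ is continuous and piecewise $C^1$, and each level $\pm p$ moves with speed $f'(p)$. Thus $v_t+f(v)_y=0$ there. At the left end of block $\pm$, the value jumps from $\mp\kappa P_\pm$ to $\pm P_\pm$. By (8), the speed of this end equals the slope of the corresponding chord. Hence there is a Lipschitz function $H$ with $H_y=v$, $H_t=-f(v)$ and the required datum. It is periodic because $\int v\,dy$ is conserved.

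It remains to check the corners. At the concave corner, no test function touches $H$ from below. If $\phi$ touches from above, then $(\phi_y,-\phi_t)$ lies on the chord from $-P_-$ to $\kappa P_-$, so $\phi_t+f(\phi_y)\le0$. The convex corner is symmetric. Thus $H=H^{1/\kappa}$. Since $0<|v|\le\max(P_+,P_-)\to0$, this solution first becomes constant at $T^*$.

*Step 3: larger $R$.* By the same corner check,
$$G(y,t)=\min\Big\{t-y,\ \min_{\kappa\le p\le R}\big(py-tf(p)\big)\Big\}$$
solves (9) on the line. The locally finite maximum $\max_kG(y-k,t)$ is a periodic subsolution with the same datum as $H^R$. Theorem 1 gives $G\le H^R\le H^{1/\kappa}$.

Consider time $c_+$ and the period that starts at $y=c_+f'(1/\kappa)$. There $G$ and $H^{1/\kappa}$ coincide. Both have slope $p$ at $y=c_+f'(p)$ for $\kappa<p<1/\kappa$, and both equal $c_+-y$ on the rest of the period. Hence $H^R=H^{1/\kappa}$ from time $c_+$ onward. ∎

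**Lemma 7.** *Every solution $U$ of (9) with a $1$-periodic Lipschitz datum of slope at least $-1$ is constant at time $T^*$.*

*Proof.* Choose $R\ge1/\kappa$ above the largest initial slope. For every shift $a$, the difference $W_a=H^R(\cdot+a,t)-U$ is initially nondecreasing on one block and nonincreasing on the other. Sample both data on balanced patterns and apply Lemmas 2 and 3. It follows that $W_a$ is unimodal at all times.

Put $F(W)=\int_0^1W_y\,e^{2\pi \mathrm i y}dy$. If $W$ is nondecreasing on $[m-l,m+l]$ and nonincreasing on the rest of the circle, then
$$\int_0^1W_y\cos2\pi(y-m)\,dy=\int_0^1W_y\,[\cos2\pi(y-m)-\cos2\pi l]\,dy\ge0, \tag{12}$$
with equality only for constant $W$. So a unimodal function with $F=0$ is constant. This is the simplest case of the Sturm–Hurwitz theorem.

At $t=0$, the shift $a$ can place the center $m$ anywhere, so (12) gives $|F(U)|\le|F(H^R)|$. At $T^*$ we have $F(H^R)=0$. By continuity, $|F(U)|=|F(H^R)|$ at some time $t\le T^*$. A shift rotates $F$, so $F(W_a)=0$ at that time for some $a$. Then $W_a$ is constant, and it remains so by Theorem 1. Lemma 6 completes the proof. ∎

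### B. The limit

**Theorem 4.** *Let $f=\operatorname{sig}^\mu$ with $0<\mu<1$. Along any sequence of patterns with $\max b_i\to0$, the worst-case settling time over ordered starts satisfies*
$$T_{\max}\longrightarrow\frac{Q}{2(Q-1-\ln Q)} .$$
*The limit is attained by the starts $h_i(0)=-H^{1/\kappa}(-x_i,0)$.*

*Proof.* These starts are ordered. By Lemmas 3 and 6, their spreads at any time $t<T^*$ have a positive limit. Their settling times therefore have lower limit at least $T^*$.

For the upper limit, take any ordered starts and subtract constants so that $\|h(0)\|_\infty\le1/2$. Their slopes need not be uniformly bounded, so we use the scaling argument of Bénilan and Crandall [16]. For $c>0$, the function $c\,h(c^{\mu-1}t)$ also solves (3). By Lemma 1 it stays within $|c-1|/2$ of $h(t)$. Differentiation at $c=1$ gives $|h_i-(1-\mu)t\dot h_i|\le1/2$, and hence
$$|\delta_i(t)|^\mu\le\frac1{(1-\mu)t}.$$

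Fix $\eta>0$. Every subsequence of the profiles $h(\eta)$ has a further subsequence that converges to a Lipschitz function of slope at least $-1$. By Lemmas 3 and 7, $S(\eta+T^*)\to0$. By (6), the time still needed to settle also tends to $0$. Thus $\limsup T_{\max}\le T^*+\eta$, and $\eta$ is arbitrary. ∎

These results give two rules for settling the spacing within a time $T_d$ after $T_2$.

1. The gain $k_\delta\ge18\pi\rho_d/((1-\mu)^2T_d)$ suffices for every swarm and every pattern.
2. As the largest desired gap tends to zero, the least sufficient gain tends to $2\pi\rho_dT^*/T_d$.

## VI. Examples

The simulation in [1] uses $\mu=1/3$, $k_\delta=2$ and $\rho_d=8$, so the time unit is $8\pi$ seconds. Equation (8) gives $\kappa=1/8$ and $Q=4$. Hence
$$T^*=\frac{2}{3-\ln4}\approx1.239,$$
which is about $31.1$ seconds. For a balanced pattern, an asymptotically slowest start has eight ninths of the followers at one angle. The others are spaced at nine times the desired gap.

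For the same law, $p^{1/3}-\frac43p$ has extreme values $\frac13$ at $p=\frac18$ and $-\frac13$ at $p=1$ on $[0,1]$, so $\nu=\frac13$. By (7), every ordered swarm settles within $193$ seconds of $T_2$, for any size and any pattern.

Next take $\gamma>1$ and $f(r)=rL^\gamma$ on $(0,1]$, where $L=\gamma+\ln(1/r)$, and extend $f$ to a spacing law. For $0<u\le1$,
$$f(ur)-uf(r)=ur\big[(L+\ln(1/u))^\gamma-L^\gamma\big].$$
By (2), $N(r)$ is therefore comparable to $rL^{\gamma-1}$. For balanced patterns, Theorems 2 and 3 give
$$T_{\max}\asymp\int_\gamma^\infty\frac{dL}{L^{\gamma-1}+L^\gamma/n},$$
with constants depending on $\gamma$. Each of these laws settles in finite time for every $n$, but their dependence on $n$ differs.

| Exponent | Order of $T_{\max}$ |
|---|---|
| $1<\gamma<2$ | $n^{2-\gamma}$ |
| $\gamma=2$ | $\ln n$ |
| $\gamma>2$ | $1$ |

## VII. Conclusion

Once the followers are ordered at the desired radius, their spacing error is removed by two effects. One is averaging between neighbors, measured by $\sigma f$, which fades as the gaps shrink. The other is the nonlinearity of the law, measured by $N$, which does not depend on the swarm. For the fractional-power law, the second effect gives a uniformly bounded settling time with an explicit limit.

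We have not determined whether $T^*$ also bounds every finite swarm. The lower bound remains open for patterns that mix gaps above and below $1.5^\circ$.

## References

[1] L. Zhang, "Finite-time enclosing control for multiple moving targets: a continuous estimator approach," arXiv:2202.00347, 2022.

[2] J. A. Marshall, M. E. Broucke and B. A. Francis, "Formations of vehicles in cyclic pursuit," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[3] T.-H. Kim and T. Sugie, "Cooperative control for target-capturing task based on a cyclic pursuit strategy," *Automatica*, vol. 43, 2007.

[4] J. Guo, G. Yan and Z. Lin, "Local control strategy for moving-target-enclosing under dynamically changing network topology," *Systems Control Lett.*, vol. 59, 2010.

[5] S. P. Bhat and D. S. Bernstein, "Geometric homogeneity with applications to finite-time stability," *Math. Control Signals Systems*, vol. 17, 2005.

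[6] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[7] D. Mukherjee and S. R. Kumar, "Finite-time heterogeneous cyclic pursuit with application to target interception," arXiv:1811.10827, 2018.

[8] M. Di Francesco and M. D. Rosini, "Rigorous derivation of nonlinear scalar conservation laws from follow-the-leader type models via many particle limit," *Arch. Ration. Mech. Anal.*, vol. 217, 2015.

[9] E. Yu. Panov, "On decay of periodic entropy solutions to a scalar conservation law," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 30, 2013.

[10] E. Marconi, "Regularity estimates for scalar conservation laws in one space dimension," arXiv:1708.07687, 2017.

[11] J. M. Greenberg and D. D. M. Tong, "Decay of periodic solutions of $\partial u/\partial t+\partial f(u)/\partial x=0$," *J. Math. Anal. Appl.*, vol. 43, 1973.

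[12] C. M. Dafermos, "Regularity and large time behaviour of solutions of a conservation law without convexity," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 99, 1985.

[13] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *J. Dynam. Differential Equations*, vol. 2, 1990.

[14] M. G. Crandall, L. C. Evans and P.-L. Lions, "Some properties of viscosity solutions of Hamilton–Jacobi equations," *Trans. Amer. Math. Soc.*, vol. 282, 1984.

[15] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, 1991.

[16] P. Bénilan and M. G. Crandall, "Regularizing effects of homogeneous evolution equations," in *Contributions to Analysis and Geometry*, Johns Hopkins Univ. Press, 1981.
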